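# How many quantile levels can the adjusted Wald test compare in functional linear quantile regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjusted Wald test of Li, Wang, Maity and Staicu checks whether the slope function in a functional linear quantile regression is the same at $L$ quantile levels. Its chi-square calibration is known for fixed $L$. We determine how fast $L$ may grow with the sample size $n$. We assume a covariate of known finite rank whose scores have a density and exponential tails, accurately reconstructed curves, and independent errors with a smooth positive density. The levels are equally spaced in a compact subinterval of $(0,1)$, with $n^{c}\le L\le n^{1-c}$ for some $c>0$. The covariance matrix uses either the true error density or a kernel-smoothed difference quotient. We show that the null distribution is displaced from the chi-square law by an explicit multiple of $L^2/n$. The test therefore keeps its size when $L=o(n^{2/3})$, and this condition is necessary whenever the multiple stays away from zero. Beyond the threshold, the size tends to zero for Gaussian covariates of rank at least two, and to one for some skewed covariates.

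## 1. Introduction

Functional linear quantile regression describes each conditional quantile of a scalar response by a linear functional of a random curve. Cardot et al. [1] introduced the model, Kato [9] obtained optimal rates of estimation, and Sang et al. [21] constructed confidence bands. Li et al. [16] studied the hypothesis that the slope function is the same at levels $\tau_1,\dots,\tau_L$. They regress the response on estimated functional principal component (fPC) scores. For a covariate of finite rank, they show that a Wald statistic which ignores the estimation of the scores has a chi-square null limit.

In that result $L$ is fixed. A user who wants to examine a whole range of quantiles has to choose a grid, and can obtain a very fine one from a single pass of the simplex algorithm. In this paper we ask how fine the grid can be before the chi-square calibration fails.

We know of no answer even for vector covariates, where the procedure is the test of Koenker and Bassett [13]. Existing tests use either a fixed set of levels or a functional of the limiting quantile process; see [6, 14] and, for recent versions of both kinds, [2]. Strong approximation gives some information. A uniform error $e_n$ in the normalized quantile process can change the square root of the Wald statistic by an amount of order $Le_n$. Up to logarithms, the Bahadur representation has $e_n=n^{-1/4}$ [11, Ch. 4], and the construction of Portnoy [19] has $e_n=n^{-1/2}$. This route therefore stops at $L=n^{1/2}$, and it cannot show that the test ever fails.

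This article makes three contributions, under the assumptions summarized in the abstract and stated in Section 3.1. First, we prove that the calibration is valid for $L=o(n^{2/3})$. Second, we find the displacement of the statistic at and beyond this threshold. It is determined by the skewness and kurtosis of the scores, with an additional arithmetic term in rank one. It can have either sign, and it shows that the exponent $2/3$ cannot be improved. Third, we give a corrected critical value that is valid for $L=O(n^{2/3})$.

The proof treats the statistic as a sum of squared spacings of regression quantiles, in the spirit of the classical theory of spacings [20]. The observations on or below a fitted hyperplane form a stopping set, a notion that we borrow from stochastic geometry [15, 24]. This yields an exact martingale. The displacement comes from the few observations that each hyperplane interpolates. We evaluate it by integrating by parts in a conditional version of the exact density of Koenker and Bassett [12]. The limit law of the interpolated design points at a single level was studied by Knight [10]. We need that law conditionally on all lower levels, and jointly with the dual variables.

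Section 2 describes the test, Section 3 states the results, and Section 4 gives examples. The proofs are in Section 5.

## 2. Methodology

### 2.1. Statistical framework

Let $(Y_i,X_i)$, $1\le i\le n$, be independent copies of $(Y,X)$, where $X\in L^2[0,1]$ and
$$Q_{Y|X}(\tau)=\beta_0(\tau)+\int_0^1\beta(t,\tau)\{X(t)-\mathrm EX(t)\}\,dt .$$
We study the null hypothesis that $\beta(\cdot,\tau)$ does not depend on $\tau\in(0,1)$. Equivalently,
$$Y=\int_0^1\beta(t)X(t)\,dt+\epsilon,\qquad \epsilon\text{ independent of }X. \tag{1}$$
Write $f$, $F$ and $Q$ for the density, distribution function and quantile function of $\epsilon$, and put $\bar F=1-F$. For fixed $0<\underline\tau<\bar\tau<1$, the test uses the levels
$$\tau_\ell=\underline\tau+(\ell-1)\Delta,\qquad \Delta=\frac{\bar\tau-\underline\tau}{L-1},\qquad 1\le \ell\le L .$$

### 2.2. Estimation procedure

Let $\hat X_i$ be a reconstruction of $X_i$. Let $\hat\xi_i\in\mathbb R^K$ be its centered scores on the first $K$ eigenfunctions $\hat\phi_j$ of the sample covariance of the $\hat X_i$. Put $p=K+1$ and $\hat x_i=(1,\hat\xi_i^T)^T$. The regression quantile $\hat\theta(\tau)$ minimizes $\sum_i\rho_\tau(Y_i-\hat x_i^T\theta)$, where $\rho_\tau(y)=y\{\tau-1(y<0)\}$. In case of ties we take the lexicographically smallest minimizer.

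Stack the vectors $\hat\theta_\ell=\hat\theta(\tau_\ell)$ into $\hat\zeta$, and let $R\hat\zeta$ be the vector of the $K(L-1)$ successive differences of slopes. The adjusted Wald statistic of [16] is
$$T_n=n(R\hat\zeta)^T(R\hat\Gamma R^T)^{-1}R\hat\zeta,\qquad 
\hat\Gamma_{\ell\ell'}=(\tau_\ell\wedge\tau_{\ell'}-\tau_\ell\tau_{\ell'})\hat D_1(\tau_\ell)^{-1}\hat D_0\hat D_1(\tau_{\ell'})^{-1},$$
where $\hat D_0=n^{-1}\sum_i\hat x_i\hat x_i^T$ and $\hat D_1(\tau)=n^{-1}\sum_i\hat f_i(\tau)\hat x_i\hat x_i^T$. We set $T_n=0$ if this is undefined. The reference distribution is $\chi^2_{K(L-1)}$. (Theorem 2 of [16] prints $K$ degrees of freedom, which equals the rank of $R$ only when $L=2$.)

We allow two choices of $\hat f_i$. One is the true value $f\{Q(\tau)\}$. The other is
$$\hat f_i(\tau)=\frac1{\hat x_i^T\dot\theta(\tau)},\qquad \dot\theta(\tau)=\frac1{h^2}\int\mathcal K'\Big(\frac{\tau-u}h\Big)\hat\theta(u)\,du,\qquad h\asymp n^{-1/5}, \tag{2}$$
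where $\mathcal K\in C^2(\mathbb R)$ is a symmetric probability density supported on $[-1,1]$. This is the difference quotient of Hendricks and Koenker [8], with its uniform kernel replaced by a smooth one as in [4].

## 3. Theoretical properties

### 3.1. Assumptions

- **A1.** $X=\mathrm EX+\sum_{j=1}^K\xi_j\phi_j$, where the $\phi_j$ are orthonormal and $K$ is fixed and known. The vector $\xi$ has a Lebesgue density, and $\mathrm E\exp(c\|\xi\|)<\infty$ for some $c>0$.
- **A2.** Model (1) holds. The density $f$ is positive on $\mathbb R$, is twice continuously differentiable, and has finite Fisher information.
- **B1.** The errors $(\epsilon_i)$ are independent of $(X_i,\hat X_i)_{i\le n}$, and $\sum_i\|\hat X_i-X_i\|_{L^2}^2=o_p(1)$.
- **C1.** $n^{c_0}\le L\le n^{1-c_0}$ for some $c_0>0$.
- **C2.** $\hat f_i(\tau)$ is either $f\{Q(\tau)\}$ or the estimator (2).

The finite rank in A1 is also assumed in [16]. Condition B1 holds trivially for fully observed curves, so our results include the Koenker–Bassett test with vector covariates. It also reflects the dense design of [16]. With $m\gg n^{5/4}$ noisy measurements per curve, the usual mean squared error $m^{-4/5}$ of a kernel smoother [23] is $o(1/n)$.

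Our theorems do not cover sparse designs, infinite rank, or the unsmoothed difference quotient with which [16] implements the test.

### 3.2. Asymptotic distribution

Let $z=\mathrm{Cov}(\xi)^{-1/2}\xi$, and let $z'$ be an independent copy. Mardia's skewness and kurtosis [17] are
$$\gamma_3=\mathrm E(z^Tz')^3,\qquad \gamma_4=\mathrm E\|z\|^4 .$$
Let $\omega_\ell$ be the fractional part of $n\tau_\ell$, and put $\mathsf b(\omega)=\omega^2-\omega+1/6$. Define
$$\kappa=\frac{\gamma_3}2-\frac{\gamma_4-2K}3,\qquad 
\kappa_n=\kappa+1(K=1)\,\frac2L\sum_{\ell=1}^L\mathsf b(\omega_\ell),$$
$$s_n=\sqrt{2K(L-1)},\qquad \lambda_n=\frac{L^2}{n(\bar\tau-\underline\tau)} .$$

**Theorem 1.** *Assume A1, A2, B1, C1 and C2.*

*(i) If $L=O(n^{2/3})$, then*
$$\frac{T_n-K(L-1)-\kappa_n\lambda_n}{s_n}\overset d\to N(0,1).$$

*(ii) If $L/n^{2/3}\to\infty$, then*
$$\frac{T_n-K(L-1)}{\lambda_n}-\kappa_n\overset p\to0 .$$

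There are about $k=n\Delta$ observations between neighboring hyperplanes. Each of the $L-1$ spacings contributes an average bias $\kappa_n/k$ to $T_n$. The total bias competes with fluctuations of order $\sqrt L$, and the two balance at $L\asymp n^{2/3}$. The bias does not depend on the error distribution.

### 3.3. Size of the adjusted Wald test

Fix $\alpha\in(0,1)$. Let $\alpha_n$ be the probability that $T_n$ exceeds the $(1-\alpha)$-quantile of $\chi^2_{K(L-1)}$, and let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Assume A1, A2, B1, C1 and C2.*

*(i) If $L=O(n^{2/3})$, then*
$$\alpha_n=1-\Phi\Big\{\Phi^{-1}(1-\alpha)-\frac{\kappa_nL^{3/2}}{n(\bar\tau-\underline\tau)\sqrt{2K}}\Big\}+o(1).$$
*In particular, $\alpha_n\to\alpha$ if $L=o(n^{2/3})$.*

*(ii) Let $L/n^{2/3}\to\infty$. Then $\alpha_n\to1$ if $\liminf\kappa_n>0$, and $\alpha_n\to0$ if $\limsup\kappa_n<0$.*

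*(iii) If $\liminf|\kappa_n|>0$, then $\alpha_n\to\alpha$ if and only if $L=o(n^{2/3})$.*

*(iv) Let $\hat\kappa_n$ be obtained from $\kappa_n$ by using the sample skewness and kurtosis of the $\hat\xi_i$. If $L=O(n^{2/3})$, the test that compares $T_n-\hat\kappa_n\lambda_n$ with the same chi-square quantile has asymptotic size $\alpha$.*

The failure in part (ii) occurs even with fully observed curves and a known error density. We do not determine the threshold in the exceptional case $\kappa_n\to0$.

## 4. Examples

**Gaussian covariates.** Here $\gamma_3=0$ and $\gamma_4=K(K+2)$, so $\kappa=-K^2/3$. For $K\ge2$ the size tends to zero beyond the threshold. The same holds for every centrally symmetric score distribution satisfying A1 with $K\ge3$, because $\gamma_4\ge K^2$.

As an illustration of scale, take Gaussian scores with $K=3$, as in the simulations of [16]. With $n=1000$ and levels $0.10,0.11,\dots,0.90$, the limit formula gives a size of about $0.003$ for a nominal $0.05$. This figure is a value of the asymptotic formula, not a simulation result.

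**Skewed covariates.** Suppose the coordinates of $z$ are independent two-point variables with skewness $s$. Then $\gamma_3=Ks^2$ and $\gamma_4=Ks^2+K^2$, so
$$\kappa=K(s^2-2K+4)/6 .$$
Take $s^2>2K$, and add a small independent Gaussian perturbation so that A1 holds. Since $\mathsf b\ge-1/12$, we get $\liminf\kappa_n>0$. Thus, in every rank, there are covariates for which a true null hypothesis is rejected with probability tending to one when $L/n^{2/3}\to\infty$.

## 5. Proofs

We write $\tilde O(a_n)$ for a quantity bounded by $C(\log n)^Ca_n$, with a nonrandom constant $C$, uniformly in the indices involved. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$. Sums over $\ell$ run from $1$ to $L-1$ unless indicated. Put
$$k=n\Delta,\qquad \eta_n=\Delta+n^{-1/2},\qquad q_\ell=Q(\tau_\ell),\qquad f_\ell=f(q_\ell),\qquad w_\ell=q_{\ell+1}-q_\ell\asymp\Delta .$$
By C1, both $1/k$ and $\eta_n\sqrt L$ are bounded by a negative power of $n$. Let $e_1$ be the first unit vector of $\mathbb R^p$, and let $\Pi=I-e_1e_1^T$.

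### 5.1. Proofs of Theorem 1 and Theorem 2

**Proof of Theorem 1.** The argument has five steps.

*Step 1 (Reduction to a fixed design).* By B1, the sample covariance of the $\hat X_i$ converges in Hilbert–Schmidt norm to the covariance of $X$. Hence the $K\times K$ matrix $H=(\langle\hat\phi_j,\phi_{j'}\rangle)$ satisfies $HH^T\to I$ in probability, and
$$H^{-1}\hat\xi_i=\xi_i-\bar\xi+a_i,\qquad \sum_i\|a_i\|^2=o_p(1).$$
Thus $Y_i$ is the sum of an affine function of $\hat\xi_i$, the error $\epsilon_i$, and a shift. The shifts depend only on $(X_i,\hat X_i)_{i\le n}$, and their squares sum to $o_p(1)$.

By A2, the squared Hellinger distance between $f$ and $f(\cdot-s)$ is $O(s^2)$. Deleting the shifts therefore changes the conditional law of the responses by $o_p(1)$ in total variation. Moreover, $T_n$ is unchanged by adding an affine function of the scores to the responses, and by a linear change of coordinates of the scores.

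Standardize $H^{-1}\hat\xi_i$ by its sample covariance, call the result $z_i$, and condition on $(X_i,\hat X_i)_{i\le n}$. By the usual subsequence argument, it suffices to treat i.i.d. responses $Y_i$ with density $f$ and a deterministic design $x_i=(1,z_i^T)^T$ such that
$$\frac1n\sum_ix_ix_i^T=I,\qquad \max_i\|x_i\|=O(\log n),\qquad \frac1n\sum_i\delta_{x_i}\to\mu . \tag{3}$$
Here $\mu$ is the law of $(1,z^T)^T$, and the convergence is weak and holds for all moments.

The objective is convex. Near a point $\theta$ it is determined, up to a constant, by the signs of the residuals at $\theta$. This gives the following property.

**(S)** Whether $\theta=\hat\theta(\tau)$ depends only on the signs, in $\{-,0,+\}$, of the residuals $Y_i-x_i^T\theta$.

Almost surely no hyperplane contains more than $p$ observations. Since $\hat\theta_\ell$ is an extreme point of the set of minimizers, it interpolates a set $B_\ell$ of exactly $p$ observations, whose design vectors are linearly independent. The optimality conditions provide weights $u_i\in[0,1]$, $i\in B_\ell$, such that
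$$\sum_ix_i1(Y_i<x_i^T\hat\theta_\ell)=n\tau_\ell e_1-V_\ell,\qquad 
\sum_ix_i1(Y_i\le x_i^T\hat\theta_\ell)=n\tau_\ell e_1+U_\ell, \tag{4}$$
where
$$V_\ell=\sum_{i\in B_\ell}u_ix_i,\qquad U_\ell=\sum_{i\in B_\ell}(1-u_i)x_i .$$
Both vectors are $\tilde O(1)$ and are functions of the residual signs. Conversely, a hyperplane that satisfies (4) with all $u_i\in(0,1)$ is the unique minimizer.

*Step 2 (Conditioning on the lower quantiles).* We begin with rough bounds.

**Lemma 1.** *There is an event $\mathcal E$, with negligible complement, on which the following hold uniformly for $\tau,\tau'\in[\underline\tau/2,(1+\bar\tau)/2]$.*

*(a) $\hat\theta(\tau)=Q(\tau)e_1+\tilde O(n^{-1/2})$.*

*(b) $\hat\theta(\tau')-\hat\theta(\tau)=\{Q(\tau')-Q(\tau)\}e_1+\tilde O(\sqrt{|\tau'-\tau|/n}+1/n)$.*

*(c) Let $g$ be a monomial of degree at most three or the indicator of an orthant, and put $S_g(\tau)=\sum_ig(x_i)[1\{Y_i\le x_i^T\hat\theta(\tau)\}-\tau]$. Then $S_g(\tau)=\tilde O(\sqrt n)$ and $S_g(\tau_{\ell+1})-S_g(\tau_\ell)=\tilde O(\sqrt k)$.*

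Define $t_\ell$ by
$$\hat\theta_{\ell+1}-\hat\theta_\ell=w_\ell(e_1+k^{-1/2}t_\ell).$$
On $\mathcal E$ we have $\|t_\ell\|\le C_n$, where $C_n\ge1$ is a fixed power of $\log n$. In particular, $0<x_i^T(\hat\theta_{\ell+1}-\hat\theta_\ell)<2w_\ell$ for all $i$, so the hyperplanes do not cross at the design points.

Let $c_{i\ell}=\max_{j\le\ell}x_i^T\hat\theta_j$ and $A_\ell=\{i:Y_i>c_{i\ell}\}$. Let $\mathcal F_\ell$ be generated by $A_\ell$ and $(Y_i)_{i\notin A_\ell}$.

**Lemma 2.** *The $\mathcal F_\ell$ increase, and $\hat\theta_1,\dots,\hat\theta_\ell$ are $\mathcal F_\ell$-measurable. Given $\mathcal F_\ell$, the $Y_i$ with $i\in A_\ell$ are independent, with densities $f(y)1(y>c_{i\ell})/\bar F(c_{i\ell})$.*

Write $\mathrm E_\ell$ and $\Pr_\ell$ for conditioning on $\mathcal F_\ell$, and let
$$\mathcal G_\ell=\{\Pr{}_\ell(\mathcal E^c)\le\Pr(\mathcal E^c)^{1/2}\}.$$
By Markov's inequality, all the $\mathcal G_\ell$ hold outside a negligible event. On $\mathcal G_\ell$, every $\mathcal F_\ell$-measurable consequence of $\mathcal E$ holds. In particular, $c_{i\ell}$ equals $r_i:=x_i^T\hat\theta_\ell=q_\ell+\tilde O(n^{-1/2})$.

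All conditional statements below are made on $\mathcal G_\ell$, uniformly in $\ell$ and in the conditioning. In martingale sums, the $\ell$th term is multiplied by $1(\mathcal G_\ell)$. A variable bounded by a power of $n$ may be changed on $\mathcal E^c$ at a cost $O(n^{-A})$ in $\mathrm E_\ell$. We repeatedly use the orthogonality of martingale differences in the following form:
$$\sum_\ell(\Xi_\ell-\mathrm E_\ell\Xi_\ell)=O_p(a_n\sqrt L)\quad\text{if $\Xi_\ell$ is $\mathcal F_{\ell+1}$-measurable and }\mathrm{Var}_\ell\,\Xi_\ell\le a_n^2. \tag{5}$$

For $i\in A_\ell$, put
$$\psi_i=1-1(Y_i>r_i+2w_\ell)\frac{\bar F(r_i)}{\bar F(r_i+2w_\ell)},\qquad \bar\psi_i=\mathrm E_{\ell+1}\psi_i,$$
and define
$$M_\ell=\sum_{i\in A_\ell}\Pi x_i\bar\psi_i,\qquad J_\ell=\Pi(U_{\ell+1}-U_\ell).$$
Given $\mathcal F_\ell$, the $\psi_i$ are independent and centered, with $|\psi_i|\le1$ and $\mathrm E_\ell\psi_i^2=O(\Delta)$. They are also independent given $\mathcal F_{\ell+1}$. Hence, for all complex $a_i$,
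$$\prod_i(1+a_i\bar\psi_i)=\mathrm E_{\ell+1}\prod_i(1+a_i\psi_i),\qquad \mathrm E_\ell\prod_i(1+a_i\bar\psi_i)=1 . \tag{6}$$
In particular, the $\bar\psi_i$ are centered and uncorrelated given $\mathcal F_\ell$. On $\mathcal E$, Lemma 2 gives
$$\bar\psi_i=1\quad(i\in A_\ell\setminus A_{\ell+1}),\qquad 
\bar\psi_i=1-\frac{\bar F(x_i^T\hat\theta_\ell)}{\bar F(x_i^T\hat\theta_{\ell+1})}=O(\Delta)\quad(i\in A_{\ell+1}). \tag{7}$$

*Step 3 (The statistic as a sum of squared spacings).*

**Lemma 3.** *On $\mathcal E\cap\mathcal G_\ell$,*
$$J_\ell-M_\ell=\sqrt k\,\Pi t_\ell+\tilde O(k\eta_n),\qquad M_\ell=\tilde O(\sqrt k). \tag{8}$$
*Moreover, $T_n=k^{-1}\sum_\ell\|J_\ell-M_\ell\|^2+o_p(\sqrt L+L/k)$.*

We decompose each term as
$$\|J_\ell-M_\ell\|^2=\|M_\ell\|^2+G_\ell,\qquad G_\ell=2J_\ell^T(J_\ell-M_\ell)-\|J_\ell\|^2 .$$

*Step 4 (The Gaussian part).*

**Lemma 4.** *$\{k^{-1}\sum_\ell\|M_\ell\|^2-K(L-1)\}/s_n\to N(0,1)$ in distribution.*

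*Step 5 (The displacement).* The direct bound $G_\ell=\tilde O(\sqrt k)$ would suffice only up to about $L=n^{1/2}$. The next lemma shows that the conditional mean of $G_\ell$ is much smaller. Let $v_n=n^{-1}\sum_ix_i\|x_i\|^2$ and $v=\int\Pi x\|x\|^2\,d\mu$.

**Lemma 5.** *$\mathrm E_\ell\{J_\ell^T(J_\ell-M_\ell)\}=\mathrm E_\ell\{J_\ell^T(v_n-U_\ell-V_{\ell+1})\}+\tilde O(k^{-1/2}+k\eta_n)$.*

Put $G_\ell'=2J_\ell^T(v_n-U_\ell-V_{\ell+1})-\|J_\ell\|^2$, which is $\tilde O(1)$. Lemma 5 and (5) give
$$k^{-1}\sum_\ell(G_\ell-G_\ell')=o_p(\sqrt L+L/k).$$
If $L\le n^{3/5}$, then $k^{-1}\sum_\ell G'_\ell=\tilde O(L/k)=o(\sqrt L)$, and nothing more is needed. For larger $L$, expand the square:
$$G_\ell'=2v_n^TJ_\ell+\|\Pi U_\ell\|^2-\|\Pi U_{\ell+1}\|^2+2V_{\ell+1}^T\Pi U_\ell-2V_{\ell+1}^T\Pi U_{\ell+1}. \tag{9}$$
The first three terms telescope, and their sum over $\ell$ is $\tilde O(1)$. The last two are handled by the following lemma.

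**Lemma 6.** *If $L>n^{3/5}$, then $\mathrm E_\ell\|U_{\ell+1}\|=O(1)$, both $\mathrm E_\ell\Pi U_{\ell+1}$ and $\mathrm E_\ell\Pi V_{\ell+1}$ equal $v/2+o(1)$, and*
$$2\,\mathrm E_\ell(V_{\ell+1}^T\Pi U_{\ell+1})=\tfrac12\|v\|^2-\kappa-2\cdot1(K=1)\,\mathsf b(\omega_{\ell+1})+o(1).$$

By Lemma 6 and (5), $\sum_\ell\|U_\ell\|=O_p(L)$, and
$$2\sum_\ell V_{\ell+1}^T\Pi U_\ell=v^T\sum_\ell\Pi U_\ell+o_p(L)=\tfrac12L\|v\|^2+o_p(L).$$
Treating the last term of (9) in the same way gives $\sum_\ell G_\ell'=L\kappa_n+o_p(L)$. In both ranges of $L$, therefore,
$$T_n=K(L-1)+s_nZ_n+\kappa_nL/k+o_p(\sqrt L+L/k),\qquad Z_n\overset d\to N(0,1).$$
Since $L/k\sim\lambda_n$ and $\lambda_n/s_n\asymp L^{3/2}/n$, both assertions follow. ∎

**Proof of Theorem 2.** The critical value is $K(L-1)+s_n\{\Phi^{-1}(1-\alpha)+o(1)\}$, so (i) and (ii) follow from Theorem 1. If $L\ne o(n^{2/3})$, pass to a subsequence on which $L/n^{2/3}$ tends to a limit in $(0,\infty]$ and $\kappa_n$ converges. Parts (i) and (ii) then give (iii). Finally, (3) shows that $\hat\kappa_n-\kappa_n\to0$ in probability, which gives (iv). ∎

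### 5.2. Proofs of lemmas

**Proof of Lemma 1.** Let $\mathbb G_g(\theta)=\sum_ig(x_i)\{1(Y_i\le x_i^T\theta)-F(x_i^T\theta)\}$. The functions $g$ in (c) have only polynomially many restrictions to the design. The density $f$ is bounded, since its Fisher information is finite.

Apply Bernstein's inequality on a grid of mesh $n^{-2}$ in a fixed ball. Between grid points, bound the change of an indicator by $1(|Y_i-x_i^T\theta_0|\le1/n)$, where $\theta_0$ is the nearest grid point. Outside a negligible event this gives, uniformly on the ball,
$$\mathbb G_g(\theta)=\tilde O(\sqrt n),\qquad \mathbb G_g(\theta')-\mathbb G_g(\theta)=\tilde O\big(\sqrt{n\|\theta'-\theta\|}+1\big). \tag{10}$$

Let $\Psi(\theta)=n^{-1}\sum_ix_iF(x_i^T\theta)$. Then $\Psi\{Q(\tau)e_1\}=\tau e_1$, and the derivative of $\Psi$ near this point is $f\{Q(\tau)\}I+o(1)$. A subgradient of the objective is $n\{\Psi(\theta)-\tau e_1\}+\mathbb G_x(\theta)$. By (10), it points strictly outward on a sphere of radius $n^{-1/2}(\log n)^C$ around $Q(\tau)e_1$. Convexity gives (a).

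For $\tau<\tau'$, put $\delta=\hat\theta(\tau')-\hat\theta(\tau)$, and let $\bar f=(\tau'-\tau)/\{Q(\tau')-Q(\tau)\}$ be the average of $f$ over $[Q(\tau),Q(\tau')]$. By (a) and the local Lipschitz continuity of $f$,
$$F\{x_i^T\hat\theta(\tau')\}-F\{x_i^T\hat\theta(\tau)\}=\{\bar f+\tilde O(n^{-1/2})\}\,x_i^T\delta . \tag{11}$$
Subtract the optimality conditions at the two levels, and use (10) and (11):
$$\{\bar fI+\tilde O(n^{-1/2})\}\delta=(\tau'-\tau)e_1+\tilde O\big(\sqrt{\|\delta\|/n}+1/n\big).$$
This first yields $\|\delta\|\le C(\tau'-\tau)+\tilde O(1/n)$, and then (b).

The first bound in (c) follows from (a) and (10). For neighboring levels, (b) shows that (11) equals $\Delta\{1+\tilde O(k^{-1/2})\}$. Together with (10), this gives the second bound. ∎

**Proof of Lemma 2.** Suppose that $A_\ell=A$. By (S), replacing the $Y_i$, $i\in A$, by any other values above $c_{i\ell}$ changes neither $\hat\theta_1,\dots,\hat\theta_\ell$ nor $A_\ell$. If two samples agree outside $A$ and both have $A_\ell=A$, we can raise their coordinates in $A$ to a common value. They therefore have the same $\hat\theta_1,\dots,\hat\theta_\ell$.

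It follows that $\{A_\ell=A\}$ is the intersection of an event determined by $Y_{A^c}$ with an event $\bigcap_{i\in A}\{Y_i>c_i(A,Y_{A^c})\}$. Independence of the $Y_i$ gives the conditional law. Finally, $A_{\ell+1}\subset A_\ell$, and $\mathcal F_{\ell+1}$ determines every $c_{i\ell}$. Hence $\mathcal F_\ell\subset\mathcal F_{\ell+1}$. ∎

**Proof of Lemma 3.** We work on $\mathcal E\cap\bigcap_\ell\mathcal G_\ell$; the bounds for a given $\ell$ use only $\mathcal E\cap\mathcal G_\ell$.

*Step i (One spacing).* Put $y_i=x_i^T\hat\theta_\ell-q_\ell$ and $y_i'=w_\ell k^{-1/2}x_i^Tt_\ell$. These are $\tilde O(n^{-1/2})$ and $\tilde O(\sqrt{\Delta/n})$, respectively. By (4) and (7),
$$J_\ell-M_\ell=\sum_{i\in A_{\ell+1}}\Pi x_i\,\Omega(y_i,y_i'),\qquad \Omega(y,y')=\frac{\bar F(q_\ell+y)}{\bar F(q_{\ell+1}+y+y')}-1 .$$
In the relevant range,
$$\Omega(0,0)=O(\Delta),\qquad \Omega(y,0)-\Omega(0,0)=O(\Delta|y|),\qquad \partial_{y'}\Omega=\frac{f_{\ell+1}}{1-\tau_{\ell+1}}+\tilde O(\eta_n).$$
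We split the sum into three parts accordingly.

- The constant $\Omega(0,0)$ contributes $\tilde O(\Delta)$, because $\sum_{A_{\ell+1}}\Pi x_i=-\Pi U_{\ell+1}$.
- In the part involving $\Omega(y_i,0)-\Omega(0,0)$, replacing $A_{\ell+1}$ by $A_\ell$ costs $\tilde O(k\Delta n^{-1/2})$. The resulting sum is $\mathcal F_\ell$-measurable and is $\tilde O(\sqrt{k\Delta})$.
- By Lemma 1(c), $\sum_{A_{\ell+1}}x_ix_i^T=n(1-\tau_{\ell+1})I+\tilde O(\sqrt n)$. The remaining part is therefore $nf_{\ell+1}\Pi(\hat\theta_{\ell+1}-\hat\theta_\ell)+\tilde O(\sqrt k\,\eta_n)$.

Since $f_{\ell+1}w_\ell=\Delta\{1+O(\Delta)\}$ and $\sqrt{k\Delta}=kn^{-1/2}$, this proves (8). It also shows that
$$W_\ell:=\sqrt{n/\Delta}\;\Pi(f_{\ell+1}\hat\theta_{\ell+1}-f_\ell\hat\theta_\ell)=k^{-1/2}(J_\ell-M_\ell)+d_\ell+\tilde O(\eta_n),$$
where $d_\ell=\tilde O(\sqrt\Delta)$ is $\mathcal F_\ell$-measurable.

The sum $k^{-1/2}\sum_\ell d_\ell^TM_\ell$ is a martingale with variance $\tilde O(1)$. Also, $\sum_\ell\|d_\ell\|^2=\tilde O(1)$ and $k^{-1/2}\sum_\ell d_\ell^TJ_\ell=\tilde O(Ln^{-1/2})$. The remainder terms contribute $\tilde O(L\eta_n)$. Thus
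$$\sum_\ell\|W_\ell\|^2=k^{-1}\sum_\ell\|J_\ell-M_\ell\|^2+o_p(\sqrt L). \tag{12}$$

*Step ii (Known density).* For a sequence $g=(g_1,\dots,g_L)$, set $g_0=g_{L+1}=0$, $\tau_0=0$, $\tau_{L+1}=1$, and
$$\|g\|_*^2=\sum_{\ell=0}^L\frac{\|g_{\ell+1}-g_\ell\|^2}{\tau_{\ell+1}-\tau_\ell}.$$
This is the quadratic form of the inverse Brownian bridge covariance, and $\max_\ell\|g_\ell\|\le\|g\|_*$. The usual variational formula for a Wald statistic gives
$$T_n=\min\big\|\big(\sqrt n\,\hat D_1(\tau_\ell)(\hat\theta_\ell-\theta_\ell)\big)_\ell\big\|_*^2, \tag{13}$$
where the minimum is over $\theta_1,\dots,\theta_L$ with a common slope.

Let $T_n^0$ be the value of (13) when $\hat D_1(\tau_\ell)=f_\ell I$. Minimizing over the intercepts removes the first coordinate. What remains is the projection of $\tilde g_\ell=\sqrt nf_\ell\Pi\hat\theta_\ell=\tilde O(1)$ away from the sequences $(f_\ell b)_\ell$, where $b=\Pi b$.

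Since $f\circ Q$ is $C^2$, the difference quotients of $(f_\ell)$ have bounded total variation. Summation by parts shows that the $*$-inner product of each coordinate of $\tilde g$ with $(f_\ell)$ is $\tilde O(1)$. Also, $\|(f_\ell)\|_*\asymp1$. Hence
$$T_n^0=\sum_\ell\|W_\ell\|^2+\tilde O(1)=\tilde O(L), \tag{14}$$
and the minimizing sequence $g^0$ satisfies $\max_\ell\|g_\ell^0\|=\tilde O(1)$.

*Step iii (Estimated density).* We have $Q\in C^3$ and $\int\mathcal K'=\int\mathcal K''=0$. Lemma 1(b) therefore gives, uniformly on $[\underline\tau,\bar\tau]$,
$$\dot\theta=Q'e_1+\tilde O\{h^2+(nh)^{-1/2}\},\qquad \frac{d\dot\theta}{d\tau}=Q''e_1+\tilde O\{h+(nh^3)^{-1/2}\}.$$
Consequently $\hat D_1(\tau_\ell)=f_\ell(I+\mathcal R_\ell)$, where
$$\mathcal R_\ell=\tilde O(n^{-2/5}),\qquad \mathcal R_{\ell+1}-\mathcal R_\ell=\tilde O(\Delta n^{-1/5}).$$
For every sequence $g$, it follows that
$$\|(\mathcal R_\ell g_\ell)_\ell\|_*\le\tilde O(n^{-2/5})\|g\|_*+\tilde O(n^{-1/5})\max_\ell\|g_\ell\| .$$

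Each competitor in (13) has the form $(I+\mathcal R)(g^0+g^1)$, with $g^1$ orthogonal to $g^0$, and $g^1=0$ is allowed. We have $\|\mathcal Rg^1\|_*\le a_n\|g^1\|_*$ with $a_n=\tilde O(n^{-1/5})$. Since $\min_{y\ge0}\{\sqrt{T+y^2}-a_ny\}=\sqrt{(1-a_n^2)T}$,
$$\sqrt{(1-a_n^2)T_n^0}-\|\mathcal Rg^0\|_*\le\sqrt{T_n}\le\sqrt{T_n^0}+\|\mathcal Rg^0\|_* .$$
Thus $T_n-T_n^0=\tilde O(Ln^{-2/5}+\sqrt L\,n^{-1/5})$. This is $o(\sqrt L+L/k)$, because $L^{-1/2}+k^{-1}\ge cn^{-1/3}$. Combining this with (12) and (14) completes the proof. ∎

**Proof of Lemma 4.** Jensen's inequality, followed by Rosenthal's inequality for the independent $\psi_i$, gives $\mathrm E_\ell\|M_\ell\|^8=O(k^4)$. By (7) and Lemma 1(c), on $\mathcal E$,
$$\sum_{i\in A_\ell}x_ix_i^T\bar\psi_i^2=kI+\tilde O(\sqrt k+k\Delta). \tag{15}$$

We use the product device of McLeish [18]. In (6), take $a_i=\mathrm i\,y^T\Pi x_i/\sqrt k$ for a fixed $y\in\mathbb R^p$. By (15), on $\mathcal E$,
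$$\prod_i(1+a_i\bar\psi_i)=\exp\{\mathrm i\,y^TM_\ell/\sqrt k+\|\Pi y\|^2/2+o(1)\}.$$
By (6) and Jensen's inequality, the conditional second moment of the modulus of this product is at most $\prod_i(1+|a_i|^2\mathrm E_\ell\psi_i^2)=O(1)$. So $\mathcal E^c$ contributes $o(1)$ to its mean, which is one. Hence $M_\ell/\sqrt k$ is conditionally asymptotically $N(0,\Pi)$, and
$$\mathrm{Var}_\ell(\|M_\ell\|^2/k)=2K+o(1).$$
The martingale central limit theorem [7, Ch. 3], with Lyapunov's condition, gives
$$\frac1{ks_n}\sum_\ell\big(\|M_\ell\|^2-\mathrm E_\ell\|M_\ell\|^2\big)\overset d\to N(0,1).$$

It remains to identify the centering. The $\bar\psi_i$ are uncorrelated, so $\mathrm E_\ell\|M_\ell\|^2=\mathrm E_\ell N_\ell$ exactly, where $N_\ell=\sum_{A_\ell}\|z_i\|^2\bar\psi_i^2$. By (15) and (5), $\sum_\ell(N_\ell-\mathrm E_\ell N_\ell)=o_p(k\sqrt L)$. By (7) and Lemma 1(c), on $\mathcal E$,
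$$\sum_\ell N_\ell=\sum_{i\in A_1\setminus A_L}\|z_i\|^2+O(Ln\Delta^2)=Kk(L-1)+\tilde O(\sqrt n)+O(k).$$
Both errors are $o(k\sqrt L)$. ∎

**Proof of Lemma 5.** Condition on $\mathcal F_\ell$. For $\|t\|\le2C_n$, put $\delta=w_\ell(e_1+k^{-1/2}t)$ and $r_i(t)=r_i+x_i^T\delta$. Since $r_i(t)>r_i$, all observations outside $A_\ell$ lie strictly below the hyperplane $\hat\theta_\ell+\delta$.

Partition $A_\ell$ into a set $B$ of $p$ observations on this hyperplane, a set $S$ below it, and a set $A$ above it. By (S), whether the hyperplane equals $\hat\theta_{\ell+1}$ depends only on $(B,S)$. Call the pair *admissible* if it does. For an admissible pair, $U_{\ell+1}$, $V_{\ell+1}$ and $J_\ell$ do not depend on $t$, and (4) gives
$$\sum_{i\in S}x_i=ke_1-U_\ell-V_{\ell+1},\qquad \sum_{i\in A}x_i=n(1-\tau_{\ell+1})e_1-U_{\ell+1}. \tag{16}$$

Let $X_B$ have rows $x_i^T$, $i\in B$. Use Lemma 2 and change variables from $(Y_i)_{i\in B}$ to $t$. The joint density of $t_\ell$ and an admissible partition is then, on $\|t\|\le2C_n$,
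$$\pi_{B,S}(t)=\Big(\frac{w_\ell}{\sqrt k}\Big)^p|\det X_B|\;
\frac{\prod_{B}f\{r_i(t)\}\ \prod_{S}[F\{r_i(t)\}-F(r_i)]\ \prod_{A}\bar F\{r_i(t)\}}{\prod_{A_\ell}\bar F(r_i)} . \tag{17}$$
We differentiate its logarithm, using
$$\frac{w_\ell f\{r_i(t)\}}{F\{r_i(t)\}-F(r_i)}=\frac1{1+k^{-1/2}x_i^Tt}+O(\Delta),\qquad 
\frac{w_\ell f\{r_i(t)\}}{\bar F\{r_i(t)\}}=\frac{\Delta\{1+\tilde O(\eta_n)\}}{1-\tau_{\ell+1}} .$$
The factors from $B$ contribute $\tilde O(\Delta)$ to $\sqrt k\,\nabla\log\pi_{B,S}$. Put $\mathcal A=k^{-1}\sum_Sx_ix_i^T$. By (16), the terms $ke_1$ cancel, and
$$\sqrt k\,\nabla\log\pi_{B,S}(t)=-U_\ell-V_{\ell+1}-\sqrt k\,\mathcal At+\frac1k\sum_{i\in S}x_i(x_i^Tt)^2+\tilde O(k^{-1/2}+k\eta_n). \tag{18}$$

By Lemma 1(c), on $\mathcal E$ the averages $k^{-1}\sum_Sg(x_i)$ and $n^{-1}\sum_ig(x_i)$ differ by $\tilde O(k^{-1/2})$ for all monomials $g$ of degree at most three. Call an admissible pair *typical* if it satisfies these bounds. For a typical pair, define the vector field
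$$\mathcal V(t)=\sqrt k\,\mathcal A^{-1}J_\ell+\mathcal Ct,\qquad \mathcal C=\frac1n\sum_i(J_\ell^Tx_i)x_ix_i^T .$$
Its divergence is $\operatorname{tr}\mathcal C=J_\ell^Tv_n$. When (18) is multiplied by $k^{-1/2}\mathcal V(t)^T$, the two quadratic terms $\pm t^T\mathcal Ct$ cancel. This leaves
$$\operatorname{div}\mathcal V+\mathcal V^T\nabla\log\pi_{B,S}=J_\ell^T(v_n-U_\ell-V_{\ell+1})-\sqrt k\,J_\ell^Tt+\tilde O(k^{-1/2}+k\eta_n). \tag{19}$$

Let $\chi$ be a smooth cutoff with bounded gradient, equal to one on $\|t\|\le C_n$ and supported in $\|t\|<2C_n$. Sum the identity $\int\operatorname{div}(\chi\mathcal V\pi_{B,S})\,dt=0$ over typical pairs. The result says that a certain random variable has conditional mean zero. That variable is bounded by a power of $n$, and on $\mathcal E$ it equals (19) at $t=t_\ell$. Finally, (8) replaces $\sqrt k\,J_\ell^Tt_\ell$ by $J_\ell^T(J_\ell-M_\ell)$. ∎

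**Proof of Lemma 6.** It suffices to argue along an arbitrary sequence of indices $\ell$ and histories in $\mathcal G_\ell$ for which $\omega_{\ell+1}$ converges to some $\omega$. By Lemma 1(c), $|A_\ell|\sim n(1-\tau_\ell)$, and the empirical law of $(x_i)_{i\in A_\ell}$ converges to $\mu$. Since $L>n^{3/5}$, we also have $\tilde O(k\eta_n)=o(1)$.

*Step i (A local limit theorem).* Fix $B\subset A_\ell$ with $|B|=p$, and fix $t$ with $\|t\|\le C_n$. Let
$$\Sigma=\sum_{i\in A_\ell\setminus B}x_i\iota_i,$$
where the $\iota_i$ are independent Bernoulli variables with means
$$p_i=\frac{F\{r_i(t)\}-F(r_i)}{\bar F(r_i)}=\frac{\Delta(1+k^{-1/2}x_i^Tt)}{1-\tau_\ell}\{1+\tilde O(\eta_n)\}.$$
By (4) and Lemma 1(c),
$$\mathrm E\Sigma=ke_1+\sqrt k\,t+o(\sqrt k),\qquad \mathrm{Cov}\,\Sigma=k\{I+o(1)\}.$$
Lindeberg's theorem applies to $\Sigma$. Moreover, on each compact subset of $[-\pi,\pi]\times\mathbb R^K$,
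$$|\mathrm Ee^{\mathrm i\,y^T\Sigma}|\le\exp\Big\{-\sum_ip_i(1-p_i)(1-\cos y^Tx_i)\Big\}\le e^{-ck\|y\|^2}. \tag{20}$$
Near the origin, the second inequality follows from $\int xx^Td\mu=I$. Away from the origin, it follows from $\int(1-\cos y^Tx)\,d\mu>0$, which holds because $z$ has a density.

Put $s=ke_1-U_\ell$. By (4), the first coordinate of $s-\Sigma$ is congruent to $n\tau_{\ell+1}$ modulo one. Let $\mathfrak m_\omega$ be the product of counting measure on $\omega+\mathbb Z$ and Lebesgue measure on $\mathbb R^K$. Let $\varphi$ be the $N(0,I_p)$ density. We claim that
$$k^{p/2}\Pr(s-\Sigma\in\cdot\,)\to\varphi(t)\,\mathfrak m_\omega\quad\text{vaguely}, \tag{21}$$
uniformly in $B$ and in bounded $t$.

We follow the method of Stone [22]. Fix a value of the first coordinate. In the other coordinates, use the test functions $g_0(y)e^{\mathrm i\,a^Ty}$, where $g_0>0$ is continuous and integrable, with compactly supported Fourier transform. Apply Fourier inversion on $\mathbb Z\times\mathbb R^K$ and rescale the frequency by $\sqrt k$. Lindeberg's theorem and the domination (20) give convergence of the integrals, since $(s-\mathrm E\Sigma)/\sqrt k=-t+o(1)$. Lévy's continuity theorem, applied to the measures weighted by $g_0$, yields (21).

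We also need the upper bound
$$\Pr(\Sigma\in y+[0,1]^p)\le Ck^{-p/2}\exp(-\|y-\mathrm E\Sigma\|/\sqrt k). \tag{22}$$
Esseen's inequality [3] bounds the probability of any unit cube by $C\int_{\|a\|\le1}|\mathrm Ee^{\mathrm i\,a^T\Sigma}|\,da$, which is $O(k^{-p/2})$ by (20). To obtain the exponential factor, tilt the law by $\exp\{a^T(\Sigma-\mathrm E\Sigma)/\sqrt k\}$, where $a$ is the unit vector in the direction of $y-\mathrm E\Sigma$. The normalizing constant is bounded. The tilted Bernoulli means are $p_i\{1+o(1)\}$, so (20) remains valid for them. This proves (22).

*Step ii (The interpolated observations).* In (17), the factors outside $B$ form the probability that $\{i:\iota_i=1\}=S$. The remaining factors equal
$$\{1+o(1)\}\,k^{p/2}|A_\ell|^{-p}|\det X_B| . \tag{23}$$
Put $u=(X_B^T)^{-1}(s-\Sigma)$. The pair $(B,S)$ is admissible if $u\in(0,1)^p$, and only if $u\in[0,1]^p$. In that case $u$ is the vector of weights in (4).

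The set $X_B^T[0,1]^p$ is covered by $C\max_B\|x_i\|^p$ unit cubes. Combining (22) with (23) and integrating over $t$, we obtain
$$\Pr{}_\ell(B_{\ell+1}=B,\ \|t_\ell\|\le C_n)\le Cn^{-p}\prod_{i\in B}\|x_i\|^{p+1}.$$
By (3), all conditional moments of $\max_{i\in B_{\ell+1}}\|x_i\|$ are therefore bounded.

Let $\nu_\omega$ be the law under which $u_1,\dots,u_K$ are independent and uniform on $[0,1]$, and $u_p$ is the fractional part of $\omega-u_1-\dots-u_K$. The first coordinate of $X_B^Tu$ is $\sum_iu_i$. Hence the substitution $y=X_B^Tu$ turns $\mathfrak m_\omega(dy)$ on $X_B^T[0,1]^p$ into $|\det X_B|\,\nu_\omega(du)$.

List the interpolated design points in random order, together with their weights. Take a nonnegative continuous test function with compact support in $\{\det X_B\ne0\}\times(0,1)^p$. Apply (21) and (23) on $\|t\|\le C$, sum over $B$, and then let $C\to\infty$. The lower limit of the conditional expectation of the test function is at least its integral with respect to
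$$\frac1{p!}\det(x_1,\dots,x_p)^2\,\mu(dx_1)\cdots\mu(dx_p)\,\nu_\omega(du). \tag{24}$$
This measure has total mass $\det\int xx^Td\mu=1$, and it is carried by that open set. The conditional law therefore converges weakly to (24). By the moment bound above, its moments converge as well.

*Step iii (The moments).* Under (24), the design points form a determinantal process with kernel $x^Tx'$ [5]. Its one-point and two-point intensities with respect to $\mu$ are
$$\|x\|^2\qquad\text{and}\qquad \|x\|^2\|x'\|^2-(x^Tx')^2 .$$
Each $u_i$ is uniform, so $\Pi U$ and $\Pi V$ both have mean $v/2$. Furthermore,
$$\mathrm E\sum_i\|z_i\|^2=K+\gamma_4,\qquad 
\mathrm E\sum_{i\ne j}z_i^Tz_j=\|v\|^2-\mathrm E\{z^Tz'(1+z^Tz')^2\}=\|v\|^2-2K-\gamma_3 .$$
We have $\mathrm E\,u_i(1-u_i)=1/6$. If $K\ge2$, the weights are pairwise independent, so $\mathrm E\,u_i(1-u_j)=1/4$ for $i\ne j$. If $K=1$, direct integration gives $\mathrm E\,u_1u_2=1/6+\omega(1-\omega)/2$, and so $\mathrm E\,u_1(1-u_2)=1/4+\mathsf b(\omega)/2$. Thus
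$$2\,\mathrm E(V^T\Pi U)=\frac{K+\gamma_4}3+\Big\{\frac12+1(K=1)\,\mathsf b(\omega)\Big\}\big(\|v\|^2-2K-\gamma_3\big).$$
When $K=1$ we have $\|v\|^2=\gamma_3$, so the last factor is $-2$. For every $K$, the right side therefore equals $\|v\|^2/2-\kappa-2\cdot1(K=1)\,\mathsf b(\omega)$, as claimed. ∎
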